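\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\title{Pairwise Comparisons for Salient Variable Homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of salient variable homogenization is to filter synthetic examples so that a chosen feature becomes nearly uniform. \citet{shin} bound the number of samples this takes by estimating each count separately and carrying the errors through a reciprocal and a normalization. We give a shorter proof that compares the counts with each other. It consists of one exponential moment and a union bound, and it uses no lemmas or quoted concentration bounds. It recovers the original theorem, constant included, on more than twice the range of tolerances that the original proof covers. Some restriction on the tolerance is necessary, although none is printed in the original statement, and an appendix determines the exact threshold.
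\end{abstract}

\section{Introduction}

Neural program synthesizers are usually trained on randomly generated examples, and they inherit the biases of the generator. \citet{shin} reduce these biases by rejection sampling. They choose a feature with $k$ possible values, called a \emph{salient variable}, and keep each example with probability inversely proportional to the number of times its value has been seen. Their theorem says that once
\begin{equation}\label{eq:original}
n\ \ge\ \frac{48\log(2k/\delta)}{p_m k^2\xi^2}
\end{equation}
examples have been drawn, then with probability at least $1-\delta$ the filtered distribution gives each value a probability within $\xi$ of $1/k$. Here $p_m>0$ is the probability of the rarest value under the generator.

Their proof assumes along the way that $k\xi/4\le\sqrt{3/2}-1$, which forces $k\xi<0.9$. A condition of this kind has to be read into the statement. For example, take $k=100$ equally likely values and $\xi=\delta=1/2$. Then \eqref{eq:original} allows $n=12$, when at least $88$ values are unseen and the filter accepts nothing.

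In this paper, we use the fact that a distribution is nearly uniform as soon as no probability is much larger than another. The ratio of two filtered probabilities does not involve the normalizing constant, and bounding it amounts to a \emph{linear} inequality between two counts. It is therefore enough to show that a random walk with negative drift ends below zero.

Our contributions are as follows:
\begin{itemize}
\itemsep0.1em
\item We prove the theorem from first principles for $k\xi\le2$. The same argument gives a valid sample size for every $\xi>0$ (Section~\ref{sec:proof}).
\item As a supplement, we show that \eqref{eq:original} is sufficient in general exactly when $k\xi\le\eta_*$, for an explicit constant $\eta_*\in(5,5.1)$ (Appendix~\ref{sec:range}).
\item We extend the guarantee to all later steps of the running algorithm at once (Appendix~\ref{sec:running}).
\end{itemize}
The proof in Section~\ref{sec:proof} does not depend on either appendix.

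\section{Related Work}

\subsection{Controlling Synthetic Data Distributions}

The algorithm and its guarantee are due to \citet{shin}. \citet{clymo} study other ways of generating examples, and \citet{suh} use homogenization as a baseline for an adversarial method. The only earlier proof of the guarantee that we know is the original one. It quotes the upper and lower multiplicative Chernoff bounds for each count and converts them into bounds on reciprocals. It then bounds the normalizing sum, divides one interval by another, and linearizes the endpoints. Our proof needs none of these steps. Its one estimate is about as long as the textbook derivation of either of the two quoted bounds.

\subsection{Exponential Moments and Pairwise Comparisons}

Our tools are classical. Bounding a tail by an exponential moment goes back to Bernstein and to \citet{chernoff}. Applying this to the difference of two counts, followed by a union bound, is a standard way to analyze plurality voting; see \citet[Appendix F]{voting} for a recent instance. What we add is the reduction of homogenization to such comparisons. The appendices also use the method of types \citep[Chapter 11]{cover} and the maximal inequality of \citet{ville}.

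\section{Salient Variable Homogenization}

\subsection{Algorithm and Notation}

Let $q$ be a distribution on examples, and let the salient variable $X$ take values in a finite set $\mathbb X$. Write
\[
k=|\mathbb X|,\qquad p_x=P_q[X=x],\qquad p_m=\min_{x\in\mathbb X}p_x>0 .
\]
Let $C[x]$ count the occurrences of $x$ among $n$ independent draws from $q$. As in the original theorem, the algorithm's smoothing parameter $\varepsilon$ is $0$. A fresh example with value $x$ is then kept with probability $\min_z C[z]/C[x]$.

Given the counts, let $r$ be the distribution of a fresh example conditioned on being kept, and write $r_x=P_r[X=x]$. When all counts are positive, the value $x$ is drawn and kept with probability $p_x\min_zC[z]/C[x]$. Hence
\begin{equation}\label{eq:prop}
r_x\ \propto\ 1/U_x,\qquad\text{where}\quad U_x=\frac{p_m}{p_x}\,C[x].
\end{equation}

\subsection{Proof of Correctness}
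\label{sec:proof}

\begin{theorem}
Let $\xi>0$, $0<\delta<1$ and $A=8+4(1+k\xi)^2$. If
\[
n\ \ge\ \frac{A\log(2k/\delta)}{p_mk^2\xi^2},
\]
then with probability at least $1-\delta$, all counts are positive and
\[
\left|P_r[X=x]-\frac1k\right|\le\xi\qquad\text{for every }x\in\mathbb X .
\]
In particular, \eqref{eq:original} suffices whenever $k\xi\le2$, since then $A\le44$.
\end{theorem}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$, and put $\eta=k\xi$. It suffices to have
\begin{equation}\label{eq:pair}
U_y<(1+\eta)\,U_x\qquad\text{for all }x\ne y .
\end{equation}
Indeed, all counts are then positive, and \eqref{eq:prop} gives $r_x\le(1+\eta)r_y$ for all $x,y$. Summing over $y$ gives $kr_x\le1+\eta$. Summing over $x$ gives $kr_y\ge1/(1+\eta)\ge1-\eta$.

Fix $x\ne y$, and put $Z=U_y-(1+\eta)U_x$ and $t=4\eta/A\le1/4$. Each draw independently raises $tZ$ by $a=tp_m/p_y$ with probability $p_y$, lowers it by $b=(1+\eta)tp_m/p_x$ with probability $p_x$, and otherwise leaves it unchanged. Since $0\le a\le1$ and $b\ge0$, we have $e^a\le1+a+a^2$ and $e^{-b}\le1-b+b^2/2$. Using also $p_m\le p_x,p_y$, we get
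\[
\gamma:=p_y(e^a-1)+p_x(e^{-b}-1)
\ \le\ p_m\Bigl(-\eta t+t^2+\tfrac12(1+\eta)^2t^2\Bigr)
\ =\ -\frac{2p_m\eta^2}{A}.
\]
Therefore
\[
P[Z\ge0]\ \le\ \mathbb E\,e^{tZ}\ =\ (1+\gamma)^n\ \le\ e^{-2np_m\eta^2/A}\ \le\ \Bigl(\frac{\delta}{2k}\Bigr)^2 .
\]
There are fewer than $k^2$ ordered pairs, so \eqref{eq:pair} fails with probability at most $\delta^2/4\le\delta$.
\end{proof}

\section{Conclusion}

The homogenization guarantee follows from a single one-sided comparison of two counts, because exchanging the two values supplies the other side. Like the original analysis, ours is limited to $\varepsilon=0$. For $\varepsilon>0$ the limiting distribution is generally not uniform, and a natural next step is to bound the distance to that limit by similar comparisons.

\appendix

\section{Large Tolerances}
\label{sec:range}

This appendix settles the printed statement for $k\xi>2$, a range that the original proof does not reach. Let
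\[
h(\eta)=1-\frac{1+\log(1+\eta)}{1+\eta}.
\]
The derivative $h'(\eta)=\log(1+\eta)/(1+\eta)^2$ decreases on $[2,\infty)$, so $h(\eta)-\eta^2/48$ is concave there. This difference is positive at $2$ and $5$, since $h(2)>0.30$ and $h(5)>0.53$. It is negative at $5.1$, since $h(5.1)<0.54$. It thus has a unique zero $\eta_*$ in $[2,\infty)$, where it changes from positive to negative, and $5<\eta_*<5.1$.

\begin{theorem}[Exact Range]
If $k\xi\le\eta_*$, then \eqref{eq:original} implies the conclusion of the theorem in Section~\ref{sec:proof}. For every $\eta>\eta_*$, this implication fails in some instance with $k\xi=\eta$.
\end{theorem}

\begin{proof}
Section~\ref{sec:proof} covers $\eta=k\xi\le2$. For $2<\eta\le\eta_*$, the Average Comparison Lemma below bounds the failure probability by $ke^{-np_m\eta^2/48}\le\delta/2$. For $\eta>\eta_*$, apply the Undercounting Lemma below.
\end{proof}

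\begin{lemma}[Average Comparison]
Let $\eta=k\xi\ge1$. With probability at least $1-ke^{-np_mh(\eta)}$, all counts are positive and $|r_x-1/k|\le\xi$ for every $x$.
\end{lemma}

\begin{proof}
Let $\bar U=\frac1k\sum_yU_y$. It suffices that $Z=\bar U-(1+\eta)U_x$ be negative for every $x$. All counts are then positive, and since a harmonic mean is at most the arithmetic mean,
\[
1-\eta\ \le\ 0\ \le\ kr_x=\frac{k}{U_x\sum_y1/U_y}\ \le\ \frac{\bar U}{U_x}\ <\ 1+\eta .
\]
Fix $x$, and put $u=1/(1+\eta)$ and $t=u\log(1/u)\le1/e$. Then $e^{-(1+\eta)t}=u$ and $h(\eta)=1-u-t>0$. By convexity, $p_y(e^{sp_m/p_y}-1)\le p_m(e^s-1)$ for all real $s$ and all $y$. One draw therefore multiplies $e^{tZ}$ by a factor whose mean is at most
\begin{align*}
1+p_m\bigl[(k-1)(e^{t/k}-1)+ue^{t/k}-1\bigr]
&=1+p_m\bigl[(k-t-h(\eta))e^{t/k}-k\bigr]\\
&\le1-p_mh(\eta),
\end{align*}
where we used $(k-t)e^{t/k}\le k$. Thus $P[Z\ge0]\le\mathbb E\,e^{tZ}\le e^{-np_mh(\eta)}$, and a union bound over $x$ finishes the proof.
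\end{proof}

\begin{lemma}[Undercounting]
Let $\eta>0$ satisfy $h(\eta)<\eta^2/48$. Then there are $k$, $n$ and $\delta\in(0,1)$ such that, for $X$ uniform on $\{1,\dots,k\}$ and $\xi=\eta/k$, condition \eqref{eq:original} holds and yet
\[
P\bigl[\text{all counts are positive and }r_1>1/k+\xi\bigr]>\delta .
\]
\end{lemma}

\begin{proof}
By continuity, there is a rational $v$ with $0<v<1/(1+\eta)$ and $1-v+v\log v<\eta^2/48$. Put $w=(k-v)/(k-1)$ and consider the count vector $\frac nk(v,w,\dots,w)$, for those $n$ that make it integral. For fixed $k$, Stirling's formula shows that it has probability $e^{-nD/k+O(\log n)}$, where $D=v\log v+(k-v)\log w$. At this vector, as $k\to\infty$,
\[
D\to1-v+v\log v
\qquad\text{and}\qquad
kr_1=\frac{k/v}{1/v+(k-1)/w}\to\frac1v .
\]
Fix $k$ so large that $D<\eta^2/48$ and $kr_1>1+\eta$. Set $\delta=2ke^{-n\eta^2/(48k)}$, which makes \eqref{eq:original} an equality. For large $n$ we have $\delta<1$, and this one count vector has probability greater than $\delta$.
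\end{proof}

\section{Running Counts}
\label{sec:running}

The analysis of \citet{shin} holds the counts fixed, as we have done. Their pseudocode instead increments the count of each candidate just before testing it. For that version, let $\tilde r$ be the distribution of draw $j+1$, given the first $j$ draws and given that it is kept. We show that both of our guarantees hold for $\tilde r$, simultaneously for all $j\ge n$.

Suppose that $c=\min_zC[z]>0$ after $j$ draws. A candidate with value $x$ is kept with probability $1=c/C[x]$ if $x$ is the unique minimizer, and with probability $c/(C[x]+1)$ otherwise. So $x$ is drawn and kept with a probability between $cp_m/(U_x+1)$ and $cp_m/U_x$. It follows that
\[
\frac{\tilde r_x}{\tilde r_y}\le\frac{U_y+1}{U_x}
\qquad\text{and}\qquad
k\tilde r_x\le\frac{k}{U_x\sum_y1/(U_y+1)}\le\frac{\bar U+1}{U_x}.
\]
In both arguments it is thus enough to replace $Z<0$ by the requirement that $Z_j<-1$ for all $j\ge n$, where $Z_j$ is the value of $Z$ after $j$ draws.

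Ville's inequality states that a nonnegative supermartingale $(M_j)$ satisfies $P[\sup_{j\ge n}M_j\ge\lambda]\le\mathbb E M_n/\lambda$ for every $\lambda>0$. It applies to $M_j=e^{tZ_j}$, which is a product of independent positive factors of mean at most $1$. Since $t\le1/e$ in both arguments,
\[
P[\exists j\ge n:\ Z_j\ge-1]\ \le\ e^t\,\mathbb E\,e^{tZ_n}\ \le\ 2\,\mathbb E\,e^{tZ_n}.
\]
The failure bounds $\delta^2/4$ and $\delta/2$ therefore at most double, and both remain at most $\delta$.

\end{document}
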